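\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\top}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\bf\large Efficient Estimation of Vector Autoregressive Models With Measurement Errors When Neither Noise Distribution Is Known}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stable vector autoregression (VAR) is observed with additive errors. Patriota, Sato and Blas Achic (2009) showed that a corrected least squares estimator of its coefficients is asymptotically normal when the errors are normal with known covariance. We determine the smallest attainable asymptotic covariance, in the local minimax sense, and give a non-iterative estimator that attains it. If the last coefficient matrix is nonsingular, the estimator needs no knowledge of the innovation law, the error law or the error covariance. If the error law is known, every stable VAR is covered. The innovations need only two moments and may be discrete. With normal errors, the estimator is strictly better than corrected least squares for every contrast, unless some linear combination of the innovations is normal. The associated Wald test of Granger causality keeps its level locally uniformly.
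\end{abstract}

\section{\protect\centering INTRODUCTION}

Recordings of brain activity or gene expression mix the signal of interest with instrument noise. A VAR fitted directly to such data has biased coefficients and can show Granger causality where there is none. The usual corrections use only second moments, and many require the noise to be calibrated beforehand. It is natural to ask how much precision they lose, and how much can be achieved with no calibration at all.

Let the latent $p$-dimensional series and the observations satisfy
\begin{equation}\label{model}
z_t=a+Bz^*_{t-1}+q_t,\qquad Z_t=z_t+e_t,
\end{equation}
where $B=(B_1\ \cdots\ B_r)$ and $z^*_t=(z_t\T,\ldots,z_{t-r+1}\T)\T$. A star has the same meaning for other series. The matrix $B$ is stable, $z_t$ is the stationary solution, and $Z_1,\ldots,Z_n$ are observed. The sequences $q_t$ and $e_t$ are i.i.d.\ and mutually independent, with $Eq_t=0$. We write $F$ for the law of $x_t=a+q_t$, $G$ for the law of $e_t$, and $\Sigma,\Sigma_e$ for their covariance matrices. Granger non-causality is a linear restriction $\mathbf C\beta=\mathbf d$ on $\beta=\mathrm{vec}(B\T)$.

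Denote sample covariance matrices by $S(\cdot,\cdot)$. Theorem 2 of Patriota et al.\ (2009) concerns
\begin{equation}\label{cls}
\widehat B=S(Z_t,Z^*_{t-1})\{S(Z^*_{t-1},Z^*_{t-1})-I_r\otimes\Sigma_e\}^{-1}.
\end{equation}
It states that $\sqrt n(\widehat\beta-\beta)$ has a normal limit, whose covariance we call $\Phi$, if $G=\mathcal N(0,\Sigma_e)$ is known and $F$ has four moments.

We fix any $\kappa\ge2$ and let $F$ range over all laws with a finite $\kappa$th moment and nonsingular $\Sigma$. Two models are considered.
\begin{description}
\item[Model K.] $G$ is known, has mean zero and has a finite moment of order $\max(\kappa,4)$. The matrix $B$ is any stable matrix.
\item[Model U.] $G$ is any law with a finite $\kappa$th moment, and $\det B_r\neq0$.
\end{description}
Model K contains the setting of Patriota et al. Model U drops both normality and knowledge of $\Sigma_e$. Its rank condition is compatible with non-causality, and holds throughout the simulation design of that paper. The parameter is $\theta=(B,F,G)$. Convergence of laws means weak convergence together with convergence of $\kappa$th absolute moments, which defines a metrizable topology for $\theta$.

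Section 2 constructs the estimator and states its limiting distribution and optimality. Section 3 compares it with existing estimators, and Section 4 concludes. The proofs are in the Appendix.

\section{\protect\centering VAR WITH MEASUREMENT ERRORS}

Much of the work on (\ref{model}) is based on autocovariances. Pagano (1974) gave estimators that are efficient for normal series. Dunsmuir (1979) proved a central limit theorem for Gaussian quasi-likelihood, and Staudenmayer and Buonaccorsi (2005) studied corrected Yule--Walker equations. Kutoyants (2023) and Lyu et al.\ (2020) treat Gaussian models, the latter in high dimension. Dedecker et al.\ (2014) prove asymptotic normality, but not optimality, for scalar and possibly nonlinear models with $F$ arbitrary and $G$ known. Efficiency with unknown densities has been established without measurement error (Kreiss, 1987; Velasco, 2022) and for hidden chains with finitely many states (Moss and Rousseau, 2022). We know of no published efficiency theorem for Model K or Model U.

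The ingredients of our estimator are known. It compares joint and marginal characteristic functions of residuals, as Velasco (2022) does. It eliminates $G$ by the device of Kotlarski (1967). It takes one Newton step on a growing set of moment restrictions, in the spirit of Chamberlain (1987) and Carrasco and Florens (2014). The main task is to prove that these restrictions exhaust the information in the data.

Put $A_0=I_p$ and $A_l=-B_l$. The residuals are
\[
\vartheta_t=Z_t-BZ^*_{t-1}=x_t+\eta_t,\qquad \eta_t=\sum_{l=0}^rA_le_{t-l}.
\]
A \emph{string} is a finite sequence $u=(u_1,\ldots,u_m)$ in $\mathbb R^p$, extended by zeros. A single vector is a string of length one. Write $u\cdot\vartheta=\sum_ju_j\T\vartheta_j$ and $v_s=\sum_{l=0}^rA_l\T u_{s+l}$. If $\phi_F,\phi_G$ are the characteristic functions of $F,G$, then
\begin{equation}\label{cf}
\psi(u):=Ee^{iu\cdot\vartheta}=\lambda(u)\prod_{j=1}^m\phi_F(u_j),\qquad \lambda(u)=\prod_{s=1-r}^m\phi_G(v_s).
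\end{equation}
The \emph{restrictions} of Model K are the resulting identities
\begin{equation}\label{K}
\psi(u)\prod_j\lambda(u_j)=\lambda(u)\prod_j\psi(u_j).
\end{equation}

In Model U, let $\Lambda(u)=\psi(u)/\prod_j\psi(u_j)$. Let $[v,w]$ be the string with $u_1=v$, $u_{r+1}=(A_r\T)^{-1}w$ and all other entries zero. By (\ref{cf}), $\Lambda([v,w])=\phi_G(v+w)/\{\phi_G(v)\phi_G(w)\}$. Telescoping gives
\begin{gather}
\Lambda(u)=\prod_{s=1-r}^m\prod_{l=1}^r\Lambda\Big(\Big[\sum_{j=0}^{l-1}A_j\T u_{s+j},\ A_l\T u_{s+l}\Big]\Big),\label{U1}\\
\Lambda([v,w])\,\Lambda([v+w,y])=\Lambda([v,y])\,\Lambda([v+y,w]).\label{U2}
\end{gather}
The restrictions of Model U are (\ref{U1}) and (\ref{U2}) with denominators cleared. The two sides are then the same monomial in values of $\phi_F$ and $\phi_G$, so they agree even when these functions have zeros.

Every restriction says that a difference of two products vanishes. Its \emph{linearization} is the sum of the terms obtained from this difference by replacing one factor $\psi(u)$ at a time by $e^{iu\cdot\vartheta}-\psi(u)$. List all restrictions whose index, $u$ or $(v,w,y)$, has rational entries. Allow repetitions, and let the $k$th index have length and norm at most $k+2$. Let $g_t\in\mathbb R^{2k}$ contain the real and imaginary parts of the first $k$ linearizations, with $\vartheta_j$ replaced by $\vartheta_{t+j}$.

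To define the estimator, take any $k=k_n\to\infty$ with $\log k_n=o(\log n)$. For a trial value $\beta$, let $\widehat\psi(u,\beta)$ be the average of
\[
\exp\Big\{i\sum_ju_j\T(Z_{t+j}-BZ^*_{t+j-1})\Big\},\qquad r\le t\le n-k-r-2 .
\]
Let $\widehat g(\beta)\in\mathbb R^{2k}$ contain the real and imaginary parts of the first $k$ differences, computed at $\beta$ with $\widehat\psi(\cdot,\beta)$ in place of $\psi$. The starting value $\widehat\beta$ is (\ref{cls}) in Model K. In Model U it is the instrumental variable estimator
\[
\widehat B=S(Z_t,Z^*_{t-r-1})S(Z^*_{t-1},Z^*_{t-r-1})^{-1}.
\]
Let $\widehat g_t$ be $g_t$ computed from $\widehat\beta$ and $\widehat\psi(\cdot,\widehat\beta)$. Put
\[
\widehat D=-\frac{\partial\widehat g}{\partial\beta\T}(\widehat\beta),\qquad
\widehat\Omega=\frac1n\sum_{|t-s|\le k+2r+2}\widehat g_t\widehat g_s\T,\qquad
\widehat W=(\widehat\Omega+k^{-1}I)^{-1},
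\]
and define
\begin{equation}\label{est}
\widetilde\beta=\widehat\beta+\widehat\Phi\,\widehat D\T\widehat W\,\widehat g(\widehat\beta),\qquad \widehat\Phi=(\widehat D\T\widehat W\widehat D)^{-1}.
\end{equation}
These quantities may be defined arbitrarily when an inverse does not exist.

We now describe the limiting covariance. For square integrable functions $f,g$ of finitely many residuals, let $\langle f,g\rangle$ be the sum of the covariances of $g$ with all time shifts of $f$. Thus $\|f\|^2=\langle f,f\rangle$ is the long-run variance. For a direction $c=\mathrm{vec}(\Delta\T)$ and a trigonometric polynomial $f$ in the residuals, put
\[
L_c(f)=\sum_jE\Big[\frac{\partial f}{\partial\vartheta_j\T}\,\Delta z^\circ_{j-1}\Big],\qquad z^\circ_t=z^*_t-Ez^*_t .
\]
Define $D_k$ by $D_kc=L_c(g_0)$, and let $\Omega_k=\sum_hEg_hg_0\T$. Set
\[
W_k=(\Omega_k+k^{-1}I)^{-1},\qquad \mathcal I_k=D_k\T W_kD_k,\qquad \Phi_k=\mathcal I_k^{-1}.
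\]
The symbols $\preceq$ and $\prec$ refer to the positive semidefinite and positive definite orders.

\begin{theorem}\label{T1}
In either model, $\Phi_*(\theta)=\lim_k\Phi_k(\theta)$ exists at every $\theta$. Let the data be generated under parameters $\theta_n\to\theta$.
\begin{enumerate}
\item[(a)] If $F,G$ are fixed and $\beta_n=\beta+O(n^{-1/2})$, then
\[
\sqrt n(\widetilde\beta-\beta_n)\stackrel{D}{\longrightarrow}\mathcal N(0,\Phi_*(\theta)),\qquad \widehat\Phi\stackrel{P}{\longrightarrow}\Phi_*(\theta).
\]
\item[(b)] In general, $\sqrt n(\widetilde\beta-\beta_n)$ is tight, and each of its limit laws is $\mathcal N(0,V)$ for some $V\preceq\Phi_*(\theta)$.
\item[(c)] Let $\mathbf C$ have full row rank and $\mathbf C\beta_n=\mathbf d$. The probability that
\begin{equation}\label{wald}
n(\mathbf C\widetilde\beta-\mathbf d)\T(\mathbf C\widehat\Phi\mathbf C\T)^{-1}(\mathbf C\widetilde\beta-\mathbf d)
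\end{equation}
exceeds the $1-\alpha$ quantile of $\chi^2(\operatorname{rank}\mathbf C)$ has upper limit at most $\alpha$.
\end{enumerate}
\end{theorem}

The main result is that $\Phi_*$ cannot be improved. A loss is \emph{bowl-shaped} if it is nonnegative and its sublevel sets are convex and symmetric.

\begin{theorem}\label{T2}
At $\theta_0=(B,F,G)$, suppose that at least one of $F$ and $G$ has finite Fisher information for location. Suppose that $\phi_G$ has no zeros and, in Model U, that $\phi_F$ has none either. Then $\Phi_*=\Phi_*(\theta_0)$ is nonsingular, and the following hold.
\begin{enumerate}
\item[(a)] For every estimator $T_n$ and every bounded continuous bowl-shaped loss $\ell$,
\[
\inf_{\mathcal U}\liminf_{n\to\infty}\sup_{\theta\in\mathcal U}E_\theta\,\ell\big(\sqrt n(T_n-\beta)\big)\ \ge\ E\,\ell\big(\mathcal N(0,\Phi_*)\big),
\]
where $\mathcal U$ ranges over the open neighborhoods of $\theta_0$. For $T_n=\widetilde\beta$ there is equality, also with $\limsup$ in place of $\liminf$.
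\item[(b)] If $\sqrt n(T_n-\beta)\stackrel{D}{\to}\mathcal N(0,V(\theta))$ at each $\theta$ near $\theta_0$, and $V$ is continuous at $\theta_0$, then $V(\theta_0)\succeq\Phi_*$.
\end{enumerate}
\end{theorem}

For known nonsingular normal errors, Theorem \ref{T2} applies to \emph{every} stable $B$ and \emph{every} $F$ in the model. Since $\kappa$ is arbitrary, part (b) covers any asymptotically normal estimator whose covariance is a continuous function of $B$ and finitely many moments.

Granger causality is tested by (\ref{wald}). Suppose that $\Phi_*$ is nonsingular, $\mathbf C\beta=\mathbf d$ and $\beta_n=\beta+c/\sqrt n$. By Theorem \ref{T1}(a), the statistic has a $\chi^2$ limit with noncentrality $(\mathbf Cc)\T(\mathbf C\Phi_*\mathbf C\T)^{-1}\mathbf Cc$. A smaller covariance therefore gives greater local power.

\section{\protect\centering COMPARISON RESULTS}

This section measures the gain when the errors are in fact normal. Let $F_N=\mathcal N(a,\Sigma)$.

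\begin{theorem}\label{T3}
Let $G=\mathcal N(0,\Sigma_e)$, where $\Sigma_e$ may be singular.
\begin{enumerate}
\item[(a)] In either model, $\Phi_*(B,F,G)\preceq\Phi_*(B,F_N,G)$. If $y\T q_1$ is non-normal for every $y\ne0$, then $\Phi_*(B,F,G)\prec\Phi_*(B,F_N,G)$.
\item[(b)] In Model K with $B=0$ and $\Sigma_e$ nonsingular,
\[
\Phi_*=\mathcal J^{-1}\otimes I_r\otimes\{\Var E(q_1\mid Z_1)\}^{-1},
\]
where $\mathcal J$ is the Fisher information matrix for location of $F*G$.
\end{enumerate}
\end{theorem}

The covariance $\Phi$ of (\ref{cls}) is a continuous function of $(B,\Sigma)$; see Proposition \ref{P2}. Applying Theorem \ref{T2}(b) at $F_N$ gives, in Model K,
\[
\Phi_*(B,F,G)\ \preceq\ \Phi_*(B,F_N,G)\ \preceq\ \Phi .
\]
The first inequality is strict under the condition in (a). In either model, the same comparison applies to every estimator in Theorem \ref{T2}(b) whose covariance depends on $F$ only through $\Sigma$.

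The gain can be large. Take $p=r=1$, $B=0$ and $F=(1-\pi)\delta_0+\pi\mathcal N(0,\sigma^2/\pi)$, a signal driven by rare bursts. The conditional mean $E(e_1\mid Z_1)$ is $\sigma_e^2$ times the location score of $Z_1$. Hence $\Var E(q_1\mid Z_1)=\sigma^2-\sigma_e^2+\sigma_e^4\mathcal J$. Fisher information is lower semicontinuous and decreases under convolution, so $\mathcal J\to\sigma_e^{-2}$ as $\pi\to0$. Since $\Phi=(\sigma^2+\sigma_e^2)^2/\sigma^4$,
\[
\frac{\Phi}{\Phi_*}\longrightarrow\frac{(\sigma^2+\sigma_e^2)^2}{\sigma^2\sigma_e^2}\ge4 .
\]
This limit is $7.2$ for $\sigma^2=10$ and $\sigma_e^2=2$, and it is unbounded as the ratio of the variances changes.

\section{\protect\centering CONCLUSION}

One explicit correction step makes a moment estimator of a noisy VAR efficient. It requires neither a model for the innovations nor, when $B_r$ is nonsingular, any information about the measurement errors.

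The results are asymptotic with $p$ and $r$ fixed, and the finite sample choice of $k_n$ has not been studied. Optimality refers to neighborhoods that shrink after $n\to\infty$, as in H\'ajek (1972). Theorem \ref{T1} needs none of the conditions on Fisher information and zeros in Theorem \ref{T2}, but we do not claim optimality without them. Unknown $G$ with singular $B_r$ is not covered.

\appendix
\section{\protect\centering PROOF OF THEOREMS}

Let $\mathbb A$ be the companion matrix of $B$, and let $\Psi_h$ be the first $p$ columns of $\mathbb A^{h-1}$. These matrices decay geometrically, locally uniformly in $B$, and
\begin{equation}\label{ma}
z^\circ_{t-1}=\sum_{h\ge1}\Psi_hq_{t-h},\qquad Z^*_{t-1}=\sum_{h\ge1}\Psi_h\vartheta_{t-h}.
\end{equation}
Write $\vartheta^\circ_t=\vartheta_t-E\vartheta_t$, and $\|\cdot\|_2$ for the $L^2$ norm. The letter $C$ denotes constants.

Let $H$ be the Hilbert space obtained from $\langle\cdot,\cdot\rangle$ by removing null elements and completing. The form is extended bilinearly to complex functions. Additive constants and time shifts affect neither $\langle\cdot,\cdot\rangle$ nor $L_c$. Let $\mathcal G$ be the real span of the components of $g_0$ over all $k$. Then
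\begin{equation}\label{var}
\begin{split}
c\T\mathcal I_kc&=\sup_{w\in\mathbb R^{2k}}\{2L_c(w\T g_0)-\|w\T g_0\|^2-|w|^2/k\}\\
&\uparrow\ \mathcal I(c):=\sup_{g\in\mathcal G}\{2L_c(g)-\|g\|^2\}.
\end{split}
\end{equation}
If $\mathcal I(c)<\infty$, the Riesz theorem gives a unique $s_c$ in the closure $\overline{\mathcal G}\subset H$ with
\begin{equation}\label{riesz}
\langle s_c,g\rangle=L_c(g)\quad(g\in\mathcal G),\qquad \|s_c\|^2=\mathcal I(c).
\end{equation}

Where the denominators are nonzero, put $X(u)=e^{iu\cdot\vartheta}/\psi(u)$ and $Y(u)=X(u)-\sum_jX(u_j)$. Suppose that no factor of a restriction vanishes, as is the case for a small index. Up to a nonzero multiple and a constant, its linearization is then $Y(u)$ for (\ref{K}). For (\ref{U1}) and (\ref{U2}) it is the signed sum obtained by replacing $\Lambda$ by $Y$ and products by sums. Let $\chi(v)=-\nabla\log Ee^{iv\T q_1}=\Sigma v+o(|v|)$. By (\ref{ma}),
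\begin{equation}\label{LY}
L_c(Y(u))=-\sum_{j>l}u_j\T\Delta\Psi_{j-l}\,\chi(u_l).
\end{equation}
Write $Y_h(v,w)$ for $Y(u)$ when $u_1=v$, $u_{1+h}=w$ and the other entries vanish. Put $h_0=1$ in Model K and $h_0=r+1$ in Model U. For $h\ge h_0$, $Y_h(v,w)$ is itself such a linearization, because for $h>r$ each bracket in (\ref{U1}) has a zero argument.

\subsection{Proof of Theorem \ref{T1}}

The proof has three steps. We study the population matrices, then the starting value, and finally expand (\ref{est}).

\begin{proposition}\label{P1}
The matrix $\mathcal I_k$ is continuous in $\theta$ and positive definite for large $k$, and $\Phi_k\downarrow\Phi_*$. With $H_k=\Phi_kD_k\T W_k$ and $V_k=H_k\Omega_kH_k\T$, we have $\Phi_*\preceq V_k\preceq\Phi_k$. The population version of $\widehat g$ has derivative $-D_k$ at the true $\beta$.
\end{proposition}

\begin{proof}
Continuity follows from (\ref{cf}) and (\ref{ma}), and monotonicity from (\ref{var}).

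Suppose that $D_kc=0$ for all $k$. Then (\ref{LY}) gives $w\T\Delta\Psi_h\chi(v)=0$ for small $v,w$ and $h\ge h_0$. Hence $\Delta\Psi_h=0$ for these $h$, and so $\Delta\mathbb A^{h_0-1}(\Psi_1\ \cdots\ \Psi_r)=0$. The last factor is block triangular with identity diagonal, and $\mathbb A$ is invertible in Model U. Thus $\Delta=0$. The kernels of $D_k$ decrease, so they are eventually trivial.

The bound $V_k\preceq\Phi_k$ follows from $\Omega_k\preceq W_k^{-1}$. For $k'\ge k$, the matrix $H_k$ padded with zeros is a left inverse of $D_{k'}$. The Gauss--Markov inequality gives $V_k+H_kH_k\T/k'\succeq\Phi_{k'}$. Now let $k'\to\infty$.

At the trial value $B+\tau\Delta$, the residual is
\[
\{x_t-\tau\Delta Ez^*_0+e_t-(B+\tau\Delta)e^*_{t-1}\}-\tau\Delta z^\circ_{t-1}.
\]
The process in braces satisfies the restrictions for $B+\tau\Delta$ exactly. The last term changes its characteristic function by $-\tau L_c(e^{iu\cdot\vartheta})+o(\tau)$, locally uniformly in $u$. This proves the last assertion.
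\end{proof}

\begin{proposition}\label{P2}
If $\theta_n\to\theta$, then $\widehat\beta-\beta_n=O_p(n^{-1/2})$. In Model K at a fixed $\theta$, $\widehat\beta$ is asymptotically normal with a covariance that is a continuous function of $(B,\Sigma)$.
\end{proposition}

\begin{proof}
The estimation error is $N_nM_n^{-1}$. Here $M_n$ is the matrix inverted in the definition of $\widehat B$, and $N_n$ is $S(\vartheta_t,Z^*_{t-h_0})$ minus its population value. By (\ref{ma}),
\[
N_n=\sum_{h\ge h_0}\frac1n\sum_t\big(\vartheta^\circ_t\vartheta_{t-h}^{\circ\top}-E\vartheta^\circ_t\vartheta_{t-h}^{\circ\top}\big)\Psi_{h-h_0+1}\T+O_p(n^{-1}).
\]
For each $h$ the summands are $(h+r)$-dependent with bounded second moments. Minkowski's inequality gives $N_n=O_p(n^{-1/2})$.

Expand $M_n$ in the same way and use the weak law for uniformly integrable, finitely dependent arrays. Its limit is $\Gamma=\Var z_0^*$ in Model K and $\mathbb A^r\Gamma$ in Model U. Both are nonsingular.

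Normality follows by truncating the sum over $h$. In a product of two summands each $q_t$ occurs at most twice. So the covariance involves $F$ only through $\Sigma$, and it is given by a locally uniformly convergent series.
\end{proof}

We complete the proof, with all population quantities evaluated at $\theta_n$. Write $O_*(a_n)$ for $O_p(k^Ca_n)$, so that $O_*(n^{-1/2})=o_p(1)$.

Each restriction has at most $Ck$ factors, all of modulus at most one. Near the true $\beta$, the first two derivatives in $\beta$ of the empirical factors are bounded by $k^C(1+n^{-1}\sum_t|Z_t|^2)$. The same type of bound holds for their products.

At $\beta_n$, each empirical factor is an average of bounded $O(k)$-dependent variables, so its error is $O_*(n^{-1/2})$. The same is true of its first derivative. Indeed, by (\ref{ma}) this derivative is a geometrically weighted sum over $h$ of averages of $O(k+h)$-dependent variables with second moments at most $k^C$. Let $\bar g$ be the average of the $g_t$. Taylor's formula and Proposition \ref{P2} give
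\[
\widehat g(\widehat\beta)=\bar g-D_k(\widehat\beta-\beta_n)+O_*(n^{-1}),\qquad \widehat D=D_k+O_*(n^{-1/2}).
\]
They also show that the average of $|\widehat g_t-g_t|$ is $O_*(n^{-1/2})$. Since $g_t$ is $(k+2r+2)$-dependent and bounded by $k^C$, we get $\widehat\Omega=\Omega_k+O_*(n^{-1/2})$.

We have $W_k\preceq kI$, and hence $\Phi_k\succeq k^{-C}I$. For each large fixed $k_0$, eventually
\begin{equation}\label{usc}
V_k(\theta_n)\preceq\Phi_k(\theta_n)\preceq\Phi_{k_0}(\theta_n)\to\Phi_{k_0}(\theta).
\end{equation}
Thus all inversions cost only powers of $k$, and
\[
\widehat\Phi=\Phi_k+O_*(n^{-1/2}),\qquad \sqrt n(\widetilde\beta-\beta_n)=\sqrt nH_k\bar g+O_*(n^{-1/2}).
\]

The leading term has covariance $V_k+o(1)$. Split its sum into blocks of length $\lfloor n^{1/4}\rfloor$ separated by gaps of length $k+2r+2$. The gaps contribute variance $O(k^Cn^{-1/4})$. The blocks are independent and bounded by $k^Cn^{-1/4}$. Lindeberg's theorem gives the limit $\mathcal N(0,V)$ along any subsequence on which $V_k(\theta_n)\to V$. Together with (\ref{usc}), this proves (b).

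The same argument applies after multiplication by $(\mathbf C\Phi_k\mathbf C\T)^{-1/2}\mathbf C$. The limits are then centered normal laws with covariance at most $I$, which proves (c).

For fixed $F,G$, formulas (\ref{cf}) and (\ref{ma}) show that $D_k$ and $\Omega_k$ are locally Lipschitz in $\beta$ with constant $k^C$. In case (a), therefore, $\Phi_k(\theta_n)-\Phi_k(\theta)\to0$ and $V_k(\theta_n)-V_k(\theta)\to0$. Both $\Phi_k(\theta)$ and $V_k(\theta)$ tend to $\Phi_*(\theta)$ by Proposition \ref{P1}. \qed

\subsection{Proof of Theorem \ref{T2}}

The upper bound for $\widetilde\beta$ follows from Theorem \ref{T1}(b) and Anderson's lemma, by choosing nearly worst parameters in shrinking neighborhoods.

The lower bound has four steps. First, $s_c$ is shown to be the score of a formal perturbation of $B$, $\phi_F$ and $\phi_G$, which need not correspond to probability laws. Second, adding a little noise with compactly supported characteristic function turns it into a perturbation of laws. Third, we show that revealing the latent state at widely spaced times adds little information. Fourth, we apply the minimax theorem to the resulting Markov experiment.

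Write $\langle x\rangle=1+|x|$. Let $\mathcal A$ be the class of functions that agree, on each compact set, with the Fourier transform of a complex measure $\mu$ satisfying $\int\langle x\rangle^{\kappa/2}d|\mu|<\infty$. Its members are $C^1$, and it contains all $C^\infty$ functions. It is closed under sums, products and linear substitutions. It is also closed under integration in some of the variables against a smooth compactly supported function. By Wiener's lemma for polynomial weights, $1/f\in\mathcal A$ whenever $f\in\mathcal A$ has no zeros (Reiter and Stegeman, 2000). We call $f$ Hermitian if $f(-v)=\overline{f(v)}$.

\begin{proposition}\label{P3}
The matrix $\Phi_*$ is nonsingular. For each $c$ there are Hermitian $\dot\phi_F,\dot\phi_G\in\mathcal A$ vanishing at zero, with $\dot\phi_G=0$ in Model K, and real functions $s^{(m)}$ of $\vartheta_1,\ldots,\vartheta_m$, with the following properties. They are linear in $c$, $\|s^{(m)}\|_2^2\le(m+r)c\T\Phi_*^{-1}c$, and for all strings of length $m$,
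\begin{equation}\label{formal}
\begin{split}
E[s^{(m)}e^{iu\cdot\vartheta}]={}&L_c(e^{iu\cdot\vartheta})\\
&+\frac{d}{d\tau}\Big|_{\tau=0}\prod_{j=1}^m(\phi_F+\tau\dot\phi_F)(u_j)\prod_{s=1-r}^m(\phi_G+\tau\dot\phi_G)(v_s).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
The location score of a density is minus the gradient of its logarithm. If $F$ has a square integrable score $\varsigma_F$, let $\rho_j=\varsigma_F(x_j)$. Otherwise $G$ has such a score $\varsigma_G$, and we let $\rho_j=\sum_{h\ge0}\Xi_h\T\varsigma_G(e_{j+h})$, where $\Xi_h$ is the top block of $\Psi_{h+1}$. Note that $\sum_{h\ge0}\Xi_h\T v_{j+h}=u_j$. In both cases, integration by parts and independence give
\begin{equation}\label{ibp}
E[\rho_je^{iu\cdot\vartheta}]=iu_j\psi(u),\qquad \Big\|\sum_jb_j\T\rho_j\Big\|_2^2\le C\sum_j|b_j|^2
\end{equation}
for nonrandom $b_j$.

In the same way, $L_c(f)=E[f\sum_{j=1}^m\rho_j\T\Delta z^\circ_{j-1}]$ for trigonometric polynomials $f$ in $\vartheta_1,\ldots,\vartheta_m$. The sum is centered and has variance at most $Cm|c|^2$. In the first case this is because it is a martingale, and in the second because $\rho$ is independent of $z$. Hence $L_c(f)^2\le Cm|c|^2\Var f$ for real $f$. Apply this to the sum of $N$ consecutive shifts of $g\in\mathcal G$ and let $N\to\infty$. We obtain $L_c(g)^2\le C|c|^2\|g\|^2$. So $\mathcal I_k$ is bounded, $\Phi_*$ is nonsingular and $\mathcal I(c)=c\T\Phi_*^{-1}c$.

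If $f$ is a function of $\vartheta_1,\ldots,\vartheta_m$, its shifts by multiples of $m+r$ are independent. Thus $\|f\|^2\le(m+r)\Var f$. The Riesz theorem gives a centered $s^{(m)}$ with $E[s^{(m)}f]=\langle s_c,f\rangle$ and with the stated norm bound. By continuity, (\ref{riesz}) extends to linearizations with arbitrary real indices.

In Model K, divide the linearization of (\ref{K}) by $\prod_j\lambda(u_j)$ and apply (\ref{riesz}). Since $L_c(e^{iv\T\vartheta_1})=0$, this is (\ref{formal}) with $\dot\phi_F(v)=E[s^{(1)}e^{iv\T\vartheta_1}]/\lambda(v)$. This function belongs to $\mathcal A$ by the Cauchy--Schwarz inequality and Wiener's lemma.

In Model U, put
\[
R(u)=\langle s_c,X(u)\rangle-L_c(X(u)),\qquad
\omega(v,w)=R([v,w])-R(v)-R((A_r\T)^{-1}w).
\]
These functions are Hermitian, and they belong to $\mathcal A$ for the same reasons. Also $\omega(0,w)=0$. Applying (\ref{riesz}) to (\ref{U2}) gives
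\[
\omega(v,w)+\omega(v+w,y)=\omega(v,y)+\omega(v+y,w).
\]
Taking $v=0$ shows that $\omega$ is symmetric. Let $\alpha(v)=\partial_2\omega(v,0)$. Differentiation at $y=0$ gives $\partial_1\omega(v,w)=\alpha(v+w)-\alpha(v)$, and by symmetry $\partial_2\omega(v,w)=\alpha(v+w)-\alpha(w)$. Integrating the derivative of $t\mapsto\omega(tv,tw)$ yields
\[
\omega(v,w)=b(v+w)-b(v)-b(w),\qquad b(v)=\int_0^1\alpha(tv)\T v\,dt .
\]
The function $b$ is continuous and Hermitian. Integrate this identity in $w$ against a smooth compactly supported density. The first term on the right becomes smooth in $v$, so $b\in\mathcal A$.

Finally, applying (\ref{riesz}) to (\ref{U1}) and telescoping gives
\[
R(u)=\sum_jb_F(u_j)+\sum_sb(v_s),\qquad b_F(v)=R(v)-\sum_{l=0}^rb(A_l\T v).
\]
This is (\ref{formal}) with $\dot\phi_F=b_F\phi_F$ and $\dot\phi_G=b\phi_G$.
\end{proof}

\begin{proposition}\label{P4}
Let $\varepsilon>0$ and let $\mathcal U$ be a neighborhood of $\theta_0$. There are $\theta'=(B,F',G')\in\mathcal U$ and $\mathbb R^{p^2r}$-valued functions $h_F,h_G$ such that:
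\begin{enumerate}
\item[(i)] $F'$ has a positive bounded $C^1$ density $f$, and $\varsigma=-\nabla f/f$ is bounded;
\item[(ii)] $h_F,h_G$ are bounded, have bounded continuous derivatives and are centered under $F',G'$, with $h_G=0$ in Model K;
\item[(iii)] under $\theta'$, with $\mathcal V=\sigma(\vartheta_1,\ldots,\vartheta_m)$ and
\[
S_m=\sum_{t=1}^m\{\varsigma(x_t)\otimes z^*_{t-1}+h_F(x_t)+h_G(e_t)\},
\]
we have $\|E(c\T S_m\mid\mathcal V)\|_2\le\sqrt m\,\{(c\T\Phi_*^{-1}c)^{1/2}+\varepsilon|c|\}$ for all large $m$ and all $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $N>p+\kappa$ and a nonzero real even Schwartz function $w_0$ with compactly supported Fourier transform. The function $w_0^2*\langle\cdot\rangle^{-N}$ is comparable to $\langle x\rangle^{-N}$, and its gradient is $O(\langle x\rangle^{-N})$. Normalize and rescale it to a density $K_0$ with a small $\kappa$th moment. Its Fourier transform vanishes outside a ball $\mathcal B$, and
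\begin{equation}\label{kernel}
0<K_0\le C,\qquad|\nabla K_0|\le CK_0,\qquad K_0(x+y)\le CK_0(x)\langle y\rangle^N .
\end{equation}
These bounds are preserved by convolution with a probability law.

Choose measures $\mu_F,\mu_G$ as in the definition of $\mathcal A$ whose transforms equal $\dot\phi_F,\dot\phi_G$ on $\mathcal B$. Do this for $c$ in a basis and extend linearly. They can be taken real, since the functions are Hermitian. Let $\nu$ be the normalized sum of $\delta_0$, the finitely many measures $\langle x\rangle^{-\kappa/2}|\mu|$ so obtained, and their reflections. Then $\nu$ is symmetric, has a finite $\kappa$th moment, and each $d\mu/d\nu$ lies in $L^2(\nu)$. Define
\[
K=K_0*\sum_{j\ge0}(1-\delta)\delta^j\nu^{*j}.
\]
This is a symmetric density whose transform $\phi_K$ vanishes outside $\mathcal B$, and $K*\nu\le K/\delta$. Its $\kappa$th moment can be made arbitrarily small by choosing first $K_0$ and then $\delta$. The Cauchy--Schwarz inequality gives
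\[
(K*\mu)^2\le(K*\nu)\cdot K*\{(d\mu/d\nu)^2\nu\},\qquad\text{so}\qquad\int\frac{(K*\mu)^2}{K}<\infty .
\]

Let $F'=F*K$. By (\ref{kernel}), (i) holds and $f\ge K/C$. Hence $h_F^c=(K*\mu_F)/f$ belongs to $L^2(F')$. The transform of $h_F^cf$ is $\phi_K\dot\phi_F$, so $h_F^c$ is centered. In Model U, define $G'=G*K$ and $h_G^c$ in the same way. In Model K, put $G'=G$ and $h_G^c=0$.

Realize $\theta'$ by setting $x_t'=x_t+\xi_t$ and, in Model U, $e_t'=e_t+\xi_t'$. The added variables have density $K$ and are independent of everything else. Then $z_t'=z_t+\zeta_t$, where $\zeta$ is the stationary VAR driven by $\xi$. Put
\[
S^c=\sum_{t=1}^m\{\varsigma(x_t')\T\Delta(z^\circ_{t-1}+\zeta^*_{t-1})+h_F^c(x_t')\}+\sum_{s=1-r}^mh_G^c(e_s').
\]
Multiply (\ref{formal}) by $Ee^{iu\cdot(\vartheta'-\vartheta)}$, integrate by parts in each $x_t'$, and use (\ref{ibp}). This gives
\begin{align*}
E[S^ce^{iu\cdot\vartheta'}]&=E[s^{(m)}e^{iu\cdot\vartheta'}]+\sum_{j=1}^miu_j\T\Delta E[\zeta^*_{j-1}e^{iu\cdot\vartheta'}]\\
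&=E\Big[\Big(s^{(m)}+\sum_{j=1}^m\rho_j\T\Delta\zeta^*_{j-1}\Big)e^{iu\cdot\vartheta'}\Big].
\end{align*}
By uniqueness of Fourier transforms, $S^c$ and the variable in parentheses have the same conditional expectation given $\vartheta_1',\ldots,\vartheta_m'$. By (\ref{ibp}), its norm is at most
\[
\{(m+r)c\T\Phi_*^{-1}c\}^{1/2}+C|c|\sqrt m\,\|\xi_1\|_2,
\]
where $C$ depends only on $\theta_0$. Choose $K$ so that $\theta'\in\mathcal U$ and $C\|\xi_1\|_2<\varepsilon/2$.

Finally, for $c$ in the standard basis, approximate $h_F^c-\varsigma\T\Delta Ez_0^*$ and $h_G^c$ in $L^2$ by smooth compactly supported functions minus their means. These are the coordinates of $h_F$ and $h_G$. The approximation errors are centered and independent over time. For a close enough approximation, $\|c\T S_m-S^c\|_2\le|c|(\varepsilon\sqrt m/4+C)$, which proves (iii).
\end{proof}

The next proof combines the splitting of Nummelin (1978) with an exchange of two replicas, as in van den Berg (1993). From now on $m=Mr$ is a multiple of $r$.

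\begin{proposition}\label{P5}
Let $\mathcal V^+=\sigma(\mathcal V,z_0^*,e_0^*,e_m^*)$. Under $\theta'$,
\[
\|E(S_m\mid\mathcal V^+)-E(S_m\mid\mathcal V)\|_2=o(\sqrt m).
\]
\end{proposition}

\begin{proof}
Approximate $z^*_{t-1}$ in $L^2$ by a bounded function of $x_{t-L},\ldots,x_{t-1}$. The resulting change in $S_m$ is a martingale whose norm is an arbitrarily small multiple of $\sqrt m$. It therefore suffices to prove a bound $O(1)$ for the modified sum. We may discard its first $L$ terms.

A coordinate $\sigma_t$ of a remaining term is a bounded function of the residuals and $e_{t-L-r},\ldots,e_t$. The state $z_0^*$ is independent of $(x_1,\ldots,x_m)$ and of the errors, so it can be dropped from the conditioning.

Put $E_j=e^*_{jr}$. Given $\mathcal V$, the density of $(E_0,\ldots,E_M)$ with respect to the product of the laws $G'$ is proportional to
\[
\prod_{j=1}^MQ_j(E_{j-1},E_j),\qquad Q_j=\prod_{t=(j-1)r+1}^{jr}f(\vartheta_t-\eta_t).
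\]
Call link $j$ \emph{good} if $E_{j-1}$, $E_j$ and the residuals in $Q_j$ all have norm at most $R_0$. Choose $R_0$ so that this has probability at least $0.9$. On good links, $\gamma\le Q_j\le C$ for some $\gamma>0$. Mark each good link independently with probability $\gamma/Q_j$. In the joint density of errors and marks, a marked link contributes a function of the residuals times $1\{|E_{j-1}|\le R_0\}1\{|E_j|\le R_0\}$.

Take a second copy of errors and marks, conditionally independent given $\mathcal V$, and denote it by tildes. With $U_t=E(\sigma_t\mid\mathcal V,E_0,E_M)$,
\begin{equation}\label{replica}
\|U_t-E(\sigma_t\mid\mathcal V)\|_2^2=\tfrac12E[(\sigma_t-\tilde\sigma_t)(U_t-\tilde U_t)].
\end{equation}
Consider the event that, on each side of the groups $E_j$ entering $\sigma_t$, some link is marked in both copies. On this event, exchange the errors and marks of the two copies between the nearest such links. This involution preserves the conditional density and the set of common marks. It reverses the sign of $\sigma_t-\tilde\sigma_t$ and leaves $U_t-\tilde U_t$ unchanged. So the event contributes zero to (\ref{replica}).

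Unconditionally, the goodness indicators of the even links are i.i.d.\ within each copy. By Hoeffding's inequality, among $N$ such links at least $0.8N$ are good in each copy, except with exponentially small probability. Then at least $0.6N$ are good in both. Each of these is marked in both, independently, with probability at least $(\gamma/C)^2$. Hence (\ref{replica}) is at most $C\varrho^{\min(t,m-t)}$ for some $\varrho<1$. The square roots have a bounded sum.
\end{proof}

For the last step we use three standard facts.
\begin{enumerate}
\item[(F1)] Positive densities that are $C^1$ in the parameter and have continuous Fisher information are differentiable in quadratic mean. So are the laws of any statistic, with score equal to the conditional expectation of the original score (van der Vaart, 1998, Lemmas 7.6 and 25.34).
\item[(F2)] Suppose that experiments indexed by $\tau$ are locally asymptotically normal at $0$ with nonsingular information $J$. Then the lower limit of the maximal risk $E_\tau\ell(\sqrt n(T_n-\tau))$ over any neighborhood of $0$ is at least $E\ell(\mathcal N(0,J^{-1}))$ (H\'ajek, 1972; van der Vaart and Wellner, 1996, Theorem 3.11.5).
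\item[(F3)] Suppose that the experiments are measurable in $\tau$ and that $\sqrt n(T_n-\tau)$ has a limit law at every $\tau$. Then, along some subsequence and for almost every $(\tau,y)$, the variable $\sqrt n(T_n-\tau)-y$ has this same limit under $\tau+y/\sqrt n$ (Bahadur's argument; van der Vaart, 1998, Lemma 8.10).
\end{enumerate}

For small $\tau\in\mathbb R^{p^2r}$, let $\theta_\tau\in\mathcal U$ have coefficient vector $\beta+\tau$, with matrix $B_\tau$, and laws
\[
dF_\tau=(1+\tau\T h_F)\,dF',\qquad dG_\tau=(1+\tau\T h_G)\,dG'.
\]
Since $F_\tau\le2F'$, the variables $|z_t|^2$ are uniformly integrable over this family. The $r$-step transition density of $z_t^*$ is positive, bounded and jointly continuous. The stationary law is weakly continuous in $\tau$. Hence the stationary density $\pi_\tau$ is positive and pointwise continuous in $\tau$.

Enlarge the experiment by observing $z_0^*$ and
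\[
O_j=(Z_{(j-1)m+1},\ldots,Z_{jm},z^*_{jm}),\qquad j\le\lceil n/m\rceil .
\]
Given the past, the law of $O_j$ depends only on $z^*_{(j-1)m}$. If $f_\tau$ is the density of $F_\tau$, the complete first block has conditional density
\[
\prod_{t=1}^mf_\tau(z_t-B_\tau z^*_{t-1})\{1+\tau\T h_G(e_t)\}.
\]
Its score $S(\tau)$ is continuous in $\tau$ and bounded by $C\sum_{t=1}^m(1+|z^*_{t-1}|)$, and $S(0)=S_m$. So (F1) applies at each $\tau$, with the initial law held fixed at $\pi_\tau$. With $\mathcal O=\sigma(z_0^*,O_1)$, the observed block has score $\dot l_1=E_\tau(S(\tau)\mid\mathcal O)$. Its shifts $\dot l_j$ are stationary ergodic martingale differences. Put $J(\tau)=m^{-1}E_\tau\dot l_1\dot l_1\T$.

Let $(1+w_j/2)^2$, with $w_j>-2$, be the conditional likelihood ratio of $O_j$ for $\tau+y/\sqrt n$ against $\tau$. Then
\[
E(w_j-y\T\dot l_j/\sqrt n)^2=o(1/n),\qquad E(w_j\mid\text{past})=-\tfrac14E(w_j^2\mid\text{past}).
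\]
By the ergodic theorem, $\sum_jw_j^2$ and $\sum_jE(w_j^2\mid\text{past})$ tend in probability to $y\T J(\tau)y$. Also $\max_j|w_j|=o_p(1)$, and the likelihood ratio of $z_0^*$ tends to one. Martingale orthogonality and expansion of the logarithm now give the log likelihood ratio
\[
n^{-1/2}\sum_jy\T\dot l_j-\tfrac12y\T J(\tau)y+o_p(1).
\]
By the martingale central limit theorem, the enlarged experiment is locally asymptotically normal at every small $\tau$.

Since $\mathcal O\subset\mathcal V^+$, Propositions \ref{P4} and \ref{P5} show the following. For any $\varepsilon'>0$, we can choose $\varepsilon$ and then $m$ so that
\begin{equation}\label{J}
J(0)\prec(1+\varepsilon')\Phi_*^{-1}.
\end{equation}
The matrix $J(0)$ is nonsingular. Otherwise $0$ and $y/\sqrt n$ would be asymptotically indistinguishable for arbitrarily large $y$, contradicting Theorem \ref{T1}(b). By (F2) and Anderson's lemma, the lower limit of the maximal risk over $\mathcal U$ is at least $E\ell(\mathcal N(0,\Phi_*/(1+\varepsilon')))$. Letting $\varepsilon'\to0$ proves (a).

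For (b), we first check that $J$ is continuous at $0$. Let $P_\tau$ be the density of $z_0^*$ and the complete first block under $\theta_\tau$, relative to $\tau=0$. By Scheff\'e's lemma, $P_\tau\to1$ in $L^1$. Together with the uniform integrability noted above, this makes $|S(\tau)|^2P_\tau$ uniformly integrable. Now
\[
mJ(\tau)=E_0\bigg[\frac{E_0(S(\tau)P_\tau\mid\mathcal O)\,E_0(S(\tau)P_\tau\mid\mathcal O)\T}{E_0(P_\tau\mid\mathcal O)}\bigg].
\]
The integrand converges in probability to its value at $0$, and its norm is at most $E_0(|S(\tau)|^2P_\tau\mid\mathcal O)$. So $J(\tau)\to J(0)$, and (\ref{J}) holds for $J(\tau)$ when $\tau$ is small.

Apply (F3), and then the Neyman--Pearson lemma to tests of $\tau$ against $\tau+y/\sqrt n$ based on $b\T T_n$. For almost every small $\tau$,
\[
(b\T y)^2\le b\T V(\theta_\tau)b\cdot y\T J(\tau)y
\]
for all $b$ and almost all $y$, hence for all $y$. Taking $y=\Phi_*b$ gives $V(\theta_\tau)\succeq\Phi_*/(1+\varepsilon')$. Shrinking $\mathcal U$ and $\varepsilon'$ proves (b). \qed

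\subsection{Proof of Theorem \ref{T3}}

(a) We isolate the information carried by autocovariances, and then decide when it is all the information. Put $Q(u)=-\sum_{j>l}(u_j\T\vartheta_j^\circ)(u_l\T\vartheta_l^\circ)$ and $X_j=e^{i\epsilon u_j\T\vartheta_j}/\psi(\epsilon u_j)$. We have $X(\epsilon u)=\{1+O(\epsilon^2)\}\prod_jX_j$, with a nonrandom first factor, and
\[
\prod_jX_j-1-\sum_j(X_j-1)=\sum_{j>l}(X_j-1)(X_l-1)\prod_{s<l}X_s .
\]
Dominated convergence in $L^2$ gives $\epsilon^{-2}Y(\epsilon u)\to Q(u)$ in $H$. By (\ref{LY}),
\[
\epsilon^{-2}L_c(Y(\epsilon u))\to L_c(Q(u)):=-\sum_{j>l}u_j\T\Delta\Psi_{j-l}\Sigma u_l .
\]

Let $\mathcal Q$ be the span of the quadratic forms obtained from the linearizations by replacing $Y$ by $Q$. Let $\mathcal I^{(2)}(c)$ be the last supremum in (\ref{var}), taken over $\mathcal Q$. The two limits show that $\mathcal Q\subset\overline{\mathcal G}$ and $\mathcal I^{(2)}(c)\le\mathcal I(c)$. In a product of two such forms each $q_t$ occurs at most twice, so $\mathcal I^{(2)}$ is the same for $F$ and $F_N$.

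Suppose that $\mathcal I(c)<\infty$, and let $s$ be the projection of $s_c$ on $\overline{\mathcal Q}$. Then $\|s\|^2=\mathcal I^{(2)}(c)$. So $\mathcal I(c)=\mathcal I^{(2)}(c)$ if and only if $\langle s,\cdot\rangle=L_c$ on $\mathcal G$.

For a finite sum $s=\sum_{h\ge1}\vartheta_{1+h}^{\circ\top}M_h\vartheta_1^\circ$, conditioning on the innovations gives $\|s\|^2\ge\sum_h\operatorname{tr}(\Sigma M_h\Sigma M_h\T)$. Thus each coefficient $M_h$ extends continuously to $\overline{\mathcal Q}$. Differentiating (\ref{cf}) in $u_j$ and $u_l$, for $j\ne l$, yields
\begin{equation}\label{quad}
\begin{split}
\langle s,X(u)\rangle&=-\sum_{j>l}y_j(u)\T M_{j-l}\,y_l(u),\\
y_j(u)&=\chi(u_j)+\sum_t\Cov(\eta_j,\eta_t)u_t .
\end{split}
\end{equation}
Only finitely many terms are nonzero, so (\ref{quad}) holds on all of $\overline{\mathcal Q}$.

For $F_N$, the information is finite by Proposition \ref{P3}, and $\chi(v)=\Sigma v$. By (\ref{LY}) and (\ref{quad}), $L_c(Y(u))$ and $\langle s,Y(u)\rangle$ are homogeneous of degree two. They therefore equal $L_c(Q(u))$ and $\langle s,Q(u)\rangle$. Hence $\langle s,\cdot\rangle=L_c$ on $\mathcal G$, and $\mathcal I^{(2)}(c)=c\T\Phi_N^{-1}c$, where $\Phi_N=\Phi_*(B,F_N,G)$.

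Now assume that no $y\T q_1$ with $y\neq0$ is normal, and put $\chi_0(v)=\chi(v)-\Sigma v$. The values of $\chi_0$ on any small ball about zero span $\mathbb C^p$. Otherwise, since $\chi_0(-v)=-\overline{\chi_0(v)}$, a real $y\ne0$ would annihilate them. The characteristic function of $y\T q_1$ would then be normal near zero, and hence everywhere.

Suppose that $\mathcal I(c)=\mathcal I^{(2)}(c)$. For $h\ge h_0$ and small $v,w$, we have
\[
\langle s,Y_h(v,w)\rangle=-w\T\Delta\Psi_h\chi(v).
\]
In each variable in turn, subtract from both sides their linear part at zero. By (\ref{quad}), what remains is $\chi_0(w)\T M_h\chi_0(v)=0$. So $M_h=0$ for $h\ge h_0$. By (\ref{quad}) again, $\langle s,Y_h(v,w)\rangle=0$ for all $h\ge1$ in Model K, and for all $h>3r$ in Model U. As in Proposition \ref{P1}, this forces $\Delta=0$. Therefore $\mathcal I(c)>c\T\Phi_N^{-1}c$ for $c\ne0$.

For any $F$ and $0<\epsilon<1$, the open sets $\{c:c\T\mathcal I_kc>(1-\epsilon)c\T\Phi_N^{-1}c\}$ increase with $k$ and cover the unit sphere. By compactness, $\Phi_*\preceq\Phi_k\prec\Phi_N/(1-\epsilon)$ for some $k$. Under the non-normality condition this also holds with $\epsilon=0$. This proves (a).

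(b) Here $\vartheta_t=Z_t$ is i.i.d. Let $\varsigma_Z$ be its location score, write $\Delta=(\Delta_1\ \cdots\ \Delta_r)$, and put
\[
s=\sum_{h=1}^r\varsigma_Z(Z_{1+h})\T\Delta_hE(q_1\mid Z_1).
\]
Integration by parts gives $\langle s,f\rangle=L_c(f)$ for every trigonometric polynomial $f$. In $H$, the linearization of (\ref{K}) at a two-point string is a nonzero multiple of
\[
\{e^{iv\T Z_1}-\psi(v)\}\{e^{iw\T Z_{1+h}}-\psi(w)\}.
\]
Centered exponentials span a dense subspace of the centered functions in $L^2(F*G)$. So $s\in\overline{\mathcal G}$, and $s=s_c$. The summands of $s$ and their shifts are uncorrelated, whence
\[
\mathcal I(c)=\|s\|^2=c\T\{\mathcal J\otimes I_r\otimes\Var E(q_1\mid Z_1)\}c .
\]
This proves (b). \qed

\section*{\protect\centering REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carrasco, M. and Florens, J.-P. (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30.

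Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Dedecker, J., Samson, A. and Taupin, M.-L. (2014). Estimation in autoregressive model with measurement error. \emph{ESAIM Probab. Stat.} 18.

Dunsmuir, W. (1979). A central limit theorem for parameter estimation in stationary vector time series and its application to models for a signal observed with noise. \emph{Ann. Statist.} 7.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.} 1.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15.

Kutoyants, Y. A. (2023). Hidden AR process and adaptive Kalman filter. arXiv:2304.09531.

Lyu, X., Kang, J. and Li, L. (2020). Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011.

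Moss, D. and Rousseau, J. (2022). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. arXiv:2203.06081.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43.

Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. \emph{Ann. Statist.} 2.

Patriota, A. G., Sato, J. R. and Blas Achic, B. G. (2009). Vector autoregressive models with measurement errors for testing Granger causality. arXiv:0911.5628.

Reiter, H. and Stegeman, J. D. (2000). \emph{Classical Harmonic Analysis and Locally Compact Groups}, 2nd ed. Oxford University Press.

Staudenmayer, J. and Buonaccorsi, J. P. (2005). Measurement error in linear autoregressive models. \emph{J. Amer. Statist. Assoc.} 100.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152.

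van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Velasco, C. (2022). Estimation of time series models using residuals dependence measures. \emph{Ann. Statist.} 50.
}

\end{document}
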